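# A Short Proof of Consistency for Factor Strength Estimators in Vector and Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factor in a high dimensional time series need not be pervasive, and its strength is the exponent with which its squared loading norm grows in the dimension. Chen and Lam (2024) estimate this exponent, without sparsity assumptions, from the logarithm of a projected sample variance. Their analysis splits the variance into seven terms, first for vector and then for matrix-valued series. We show that one triangle inequality for the square root of the variance gives consistency and rates of convergence in both models. It also covers parameter values that their assumptions allow but their proofs miss. Some of the original assertions are false as printed. For these we give counterexamples and prove corrected statements.

*Key words and phrases:* Factor strength; weak factors; matrix-valued time series; ratio consistency.

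## 1 Introduction

Factor models describe a large collection of time series through a few common drivers. In the vector model
$$\mathbf x_t=\mathbf A\mathbf f_t+\boldsymbol\epsilon_t,\qquad t=1,\dots,T,\tag{1}$$
with $\mathbf A\in\mathbb R^{d\times r}$, the $j$-th factor has strength $\alpha_j$ if the $j$-th column of $\mathbf A$ has squared norm of order $d^{\alpha_j}$. The classical theory takes every $\alpha_j$ to be 1 (Bai and Ng, 2002). Smaller values slow down the estimation of factors and loadings (Lam and Yao, 2012; Bai and Ng, 2023), so it is useful to estimate the strengths themselves.

When the loadings are sparse, strengths can be estimated by counting the loadings judged to be nonzero (Bailey et al., 2021; Uematsu and Yamagata, 2023). Chen and Lam (2024) dispense with sparsity by using the sample variance along an estimated loading direction. Their main result is consistency at the rate $1/\log d$, for vector models (their Theorem 1) and matrix models (their Theorem 3). They also give faster rates when the strengths are exactly identified. The proofs expand a projected covariance matrix into four terms and split the first into four more, and the matrix case needs a further lemma on traces. He et al. (2025) obtain the rate $1/\log d$ for related estimators, motivated by the same expansion. We know of no other proof of the theorems of Chen and Lam.

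In this paper, we do not expand the covariance matrix. The square root of a projected variance is the length of a vector. That vector is a scaled factor path plus a loading error and a noise term, so the triangle inequality applies and no cross terms appear. Stacking the observations reduces the matrix model to the same inequality.

The model, estimators and assumptions are those of Chen and Lam, and the tools are standard. Bai and Ng (2023) shorten principal component proofs by using a spectral norm bound on the noise. Barigozzi (2026, Remark 1) applies norm inequalities directly to the data matrix to prove consistency of the estimated common component. Our contribution is to treat the strength estimators in this way, for an arbitrary loading estimator.

Our theorems are numbered as in Chen and Lam (2024), and compare with theirs as follows.

- **Theorem 1** is proved as printed when the strengths are not all equal. When they are all equal the printed statement is false, and we replace $O$ by $o$ in two assumptions.
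- **Theorem 2** is proved as printed when the factor autocovariances are square summable. In general it is false without a sampling error term, which we supply.
- **Theorem 3** is proved as printed in its consistency assertion, using fewer assumptions. Its faster rate is false as printed, and we prove it with two added terms.

Section 2 treats vector factor models and Section 3 treats matrix factor models. Section 4 gives the counterexamples. The theorems are proved in Section 5.

## 2 Consistency in Vector Factor Models

Write $[m]=\{1,\dots,m\}$, and let $\|\cdot\|$ be the Euclidean or spectral norm. The dimensions and $T$ tend to infinity. The numbers of factors, their strengths and the coefficients $a_q$ below are fixed, and the loadings are non-random. For model (1), put $\mathbf F=[\mathbf f_1,\dots,\mathbf f_T]^\top$ and $\mathbf E=[\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_T]^\top$.

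- **(V1)** (Factor strengths) $\mathbf A=\mathbf Q\mathbf D^{1/2}$, where $\mathbf Q^\top\mathbf Q=\mathbf I_r$ and $\mathbf D$ is diagonal with positive entries $d_{jj}\asymp d^{\alpha_j}$, for $0<\alpha_r\le\dots\le\alpha_1\le1$.
- **(V2)** (Latent factors) $\mathbf f_t=\sum_{q\ge0}a_q\mathbf z_{t-q}$ with $\sum_q a_q^2=1$. The entries of the $\mathbf z_t$ are i.i.d. with mean 0, variance 1 and uniformly bounded fourth moments.

Let $\hat{\mathbf Q}=(\hat{\mathbf q}_1,\dots,\hat{\mathbf q}_r)$ be any estimator of $\mathbf Q=(\mathbf q_1,\dots,\mathbf q_r)$. The strength estimator is defined by
$$\hat d_{jj}=\frac1T\sum_{t=1}^T(\hat{\mathbf q}_j^\top\mathbf x_t)^2,\qquad \hat\alpha_j=\frac{\log\hat d_{jj}}{\log d}.$$
With $\delta=\|\hat{\mathbf Q}-\mathbf Q\|$ and $\Delta=d^{\alpha_r-\alpha_1}$, the remaining assumptions and their strict forms are as follows.

- **(V3)** (Noise series) $\|\mathbf E^\top\mathbf E/T\|=O_P(1+d/T)$.
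- **(V4)** (Loading accuracy) $\delta=O_P(\Delta)$.
- **(V5)** (Model parameters) $\alpha_r\ge\alpha_1/2$ and $d^{1+\alpha_1-2\alpha_r}/T=O(1)$.
- **(V4′)** $\delta=o_P(\Delta)$.
- **(V5′)** $\alpha_r>\alpha_1/2$ and $d^{1+\alpha_1-2\alpha_r}/T=o(1)$.

Let $\gamma_m=\sum_{q\ge0}a_qa_{q+|m|}$ be the factor autocovariance, and define nonnegative quantities by
$$\tau_T^2=\frac1T\sum_{|m|<T}\gamma_m^2,\qquad \eta_j^2=\frac{1+d/T}{d^{\alpha_j}},\qquad \rho_j=d^{(\alpha_1-\alpha_j)/2}\delta+\eta_j.$$
Here $\tau_T$ measures the sampling error of the factors, while $\rho_j$ combines the loading error and the noise.

**Theorem 1.** *Let (V1)–(V5) hold. If $\alpha_1=\alpha_r$, let (V4′) and (V5′) hold as well. Then, for $j\in[r]$,*
$$\hat d_{jj}/d_{jj}=1+O_P(\tau_T+\rho_j)=1+o_P(1),\tag{2}$$
*and consequently*
$$|\hat\alpha_j-\alpha_j|=O_P(1/\log d).$$

Theorem 1 includes boundary cases such as $\alpha_r=\alpha_1/2$, where the original proof bounds the argument of the logarithm only from above. When $\alpha_1=\alpha_r$, the two strict conditions say that $\hat{\mathbf Q}$ is consistent and that $d^{1-\alpha_1}/T\to0$. The latter is Assumption A4 of Bai and Ng (2023). Example 1 shows that neither can be omitted. If the noise is independent of the factors, the rate $1/\log d$ does not need (V5′), as shown at the end of Section 5.

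For exactly identified strengths, Chen and Lam use the rate
$$c_j=d^{\alpha_1/2-\alpha_j}\big(1+\sqrt{d/T}\big)+\eta_j^2.$$

**Theorem 2.** *Let (V1)–(V4) and (V5′) hold, and suppose $d_{jj}=d^{\alpha_j}$. Then $c_j=o(1)$. If $\alpha_j>\alpha_r$, then*
$$|\hat\alpha_j-\alpha_j|=O_P\Big(\frac{c_j+\tau_T+d^{\alpha_r-\alpha_j}}{\log d}\Big).\tag{3}$$
*If (V4′) holds, then, whether or not $\alpha_j>\alpha_r$,*
$$|\hat\alpha_j-\alpha_j|=O_P\Big(\frac{c_j+\tau_T}{\log d}\Big)+o_P\Big(\frac{d^{\alpha_r-\alpha_j}}{\log d}\Big).\tag{4}$$
*If $\sum_m\gamma_m^2<\infty$, the term $\tau_T$ can be deleted from both bounds.*

Without $\tau_T$, these are the original bounds. The last condition holds whenever $\sum_q|a_q|<\infty$. Example 2 shows that (V2) alone does not allow $\tau_T$ to be deleted.

## 3 Extension to Matrix Factor Models

Now let
$$\mathbf X_t=\mathbf A_1\mathbf F_t\mathbf A_2^\top+\mathbf E_t,\qquad t\in[T],$$
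where $\mathbf A_k\in\mathbb R^{d_k\times r_k}$. For $k=1,2$, write $k'=3-k$ for the other mode.

- **(M1)** (Factor strengths) $\mathbf A_k=\mathbf Q_k\mathbf D_k^{1/2}$ satisfies (V1), with diagonal entries $d_{k,jj}\asymp d_k^{\alpha_{k,j}}$.
- **(M2)** (Latent factors) $\operatorname{vec}(\mathbf F_t)$ satisfies (V2).
- **(IC)** (Identifiability) The traces $g_k=\operatorname{tr}\mathbf D_k$ satisfy $g_1/(r_1d_1)=g_2/(r_2d_2)$.

Given estimators $\hat{\mathbf Q}_k$, define
$$\hat{\mathbf S}_1=\frac1T\sum_t\hat{\mathbf Q}_1^\top\mathbf X_t\mathbf X_t^\top\hat{\mathbf Q}_1,\qquad \hat{\mathbf S}_2=\frac1T\sum_t\hat{\mathbf Q}_2^\top\mathbf X_t^\top\mathbf X_t\hat{\mathbf Q}_2,$$
$$\hat d_{k,jj}=(\hat{\mathbf S}_k)_{jj}\Big(\frac{\operatorname{tr}(\hat{\mathbf S}_1+\hat{\mathbf S}_2)}2\cdot\frac{r_{k'}d_{k'}}{r_kd_k}\Big)^{-1/2},\qquad \hat\alpha_{k,j}=\frac{\log\hat d_{k,jj}}{\log d_k}.$$
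Put $\delta_k=\|\hat{\mathbf Q}_k-\mathbf Q_k\|$ and $\Delta_k=d_k^{\alpha_{k,r_k}-\alpha_{k,1}}$. The noise levels are
$$\nu_1=\Big\|\frac1T\sum_t\mathbf E_t\mathbf E_t^\top\Big\|^{1/2},\qquad \nu_2=\Big\|\frac1T\sum_t\mathbf E_t^\top\mathbf E_t\Big\|^{1/2}.$$
The following are assumed for $k=1,2$.

- **(M3)** (Noise series) $\nu_k^2=O_P(d_{k'}+d_k/T)$.
- **(M4)** (Loading accuracy) $\delta_k=o_P(\Delta_k)$.
- **(M5)** (Model parameters) $d_k/(d_{k'}^{\alpha_{k',1}}T)=o(1)$ and $d_{k'}^{1-\alpha_{k',1}}/d_k^{\alpha_{k,r_k}}=o(1)$.

We state (M3) in the form used in the proofs of Chen and Lam, whose display has a stray factor $1/T$, and we read their unsubscripted $d$ as $d_k$. Their (M5) also requires $\alpha_{k,r_k}\ge\alpha_{k,1}/2$ and $\alpha_{k,1}\ge1/2$. We need neither condition.

In parallel with Section 2, let
$$\eta_{k,j}=\Big(\frac{d_{k'}+d_k/T}{d_k^{\alpha_{k,j}}d_{k'}^{\alpha_{k',1}}}\Big)^{1/2},\qquad \rho_{k,j}=d_k^{(\alpha_{k,1}-\alpha_{k,j})/2}\delta_k+\eta_{k,j}.$$
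In this notation, the rate of Chen and Lam is
$$c_{k,j}=d_k^{(\alpha_{k,1}-\alpha_{k,j})/2}\eta_{k,j}+\eta_{k,j}^2.$$

**Theorem 3.** *Let (M1)–(M5) and (IC) hold. Then, for $k=1,2$ and $j\in[r_k]$, we have $\hat d_{k,jj}/d_{k,jj}=1+o_P(1)$ and*
$$|\hat\alpha_{k,j}-\alpha_{k,j}|=O_P(1/\log d_k).\tag{5}$$
*If $d_{k,jj}=d_k^{\alpha_{k,j}}$ for a given pair $(k,j)$, then*
$$|\hat\alpha_{k,j}-\alpha_{k,j}|=O_P\Big(\frac{c_{k,j}+\tau_T}{\log d_k}\Big)+o_P\Big(\frac{d_k^{\alpha_{k,r_k}-\alpha_{k,j}}+\Delta_{k'}}{\log d_k}\Big).\tag{6}$$
*In (6), $c_{k,j}$ may be replaced by the smaller quantity $\eta_{k,j}$, which is $o(1)$.*

The original form of (6) omits $\tau_T$ and $\Delta_{k'}$, and fails in Example 3. It follows from (6) when $\alpha_{k,j}=\alpha_{k,r_k}$, since $\tau_T\to0$ and $\Delta_{k'}\le1$. It also follows for every $j$ when $\sum_m\gamma_m^2<\infty$, $d_k=O(T)$ and $\Delta_1\asymp\Delta_2$, since $c_{k,j}\ge d_k^{-1/2}$.

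The original theorem also asserts that $c_{k,j}=o(1)$, and its proof of (5) uses this. The assertion does not follow from the assumptions. If $d_1=d_2=T=n$ and both modes have strengths $(0.7,0.4)$, all the original parameter conditions hold, yet $c_{k,2}\asymp n^{0.1}$. Theorem 3 covers this case, with $\eta_{k,2}\asymp n^{-0.05}$.

## 4 Counterexamples

These examples explain our changes to the original statements. They are not used in the proofs.

**Example 1** (Equal strengths). Let $r=1$ and $\mathbf A=d^{\alpha_1/2}\mathbf u_1$, where $\mathbf u_1,\mathbf u_2$ are orthonormal. Let all the $f_t$ and $\xi_t$ be independent symmetric random signs.

(a) Take $\alpha_1=1$, $\boldsymbol\epsilon_t=\xi_t\mathbf u_2$ and $\hat{\mathbf Q}=\mathbf u_2$. Then (V1)–(V5) and (V5′) hold.

(b) Take $\alpha_1=1/2$, $d=T^2$, $\boldsymbol\epsilon_t=\xi_t\mathbf u_1-\mathbf Af_t$ and $\hat{\mathbf Q}=\mathbf u_1$. Then $\|\mathbf E^\top\mathbf E/T\|=O(d^{1/2})=O(d/T)$, so (V1)–(V5) and (V4′) hold.

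In both cases $\hat d_{11}=1$, so $\hat\alpha_1=0$ is inconsistent.

**Example 2** (Long memory). Sample variances can converge slowly under long memory (see Horváth and Kokoszka, 2008). Take $T=d$, $\mathbf D=\operatorname{diag}(d,d^{3/4})$, no noise, $\hat{\mathbf Q}=\mathbf Q$, Gaussian innovations and positive $a_q\propto(q+1)^{-3/5}$. All the assumptions of Section 2 hold, and
$$(\hat\alpha_1-1)\log d=\log v,\qquad v=\frac1T\sum_tf_{t1}^2.$$
Without $\tau_T$, either (3) or (4) would give $v-1=O_P(T^{-1/4})$.

For $|m|<T$, however, $\gamma_m\ge Ta_{2T}^2\ge cT^{-1/5}$ with a constant $c>0$. Hence
$$\sigma^2:=\operatorname{Var}(v)=2T^{-2}\sum_{s,t}\gamma_{s-t}^2\ge2c^2T^{-2/5}.$$
As $v-1$ is a linear combination of independent centred $\chi_1^2$ variables, $\mathbb E(v-1)^4\le15\sigma^4$. The Paley–Zygmund inequality gives $\mathbb P\{(v-1)^2\ge\sigma^2/2\}\ge1/60$. Thus $|v-1|\ge cT^{-1/5}$ with probability at least $1/60$, a contradiction.

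**Example 3** (The matrix rate). Take $d_1=d_2=n$, $\mathbf D_1=\operatorname{diag}(n,n^{3/4})$, no noise and $\hat{\mathbf Q}_1=\mathbf Q_1$. Write $L=(\hat\alpha_{1,1}-1)\log n$. Both cases below satisfy (M1)–(M5), (IC) and the additional parameter conditions of Chen and Lam.

(a) Let $n=T^4$, $\mathbf D_2=\mathbf D_1$ and $\hat{\mathbf Q}_2=\mathbf Q_2$, with i.i.d. $N(0,1)$ factor entries. Put $v=T^{-1}\sum_t(\mathbf F_t)_{11}^2$. Each of $(\hat{\mathbf S}_1)_{11}$, $\operatorname{tr}\hat{\mathbf S}_1$ and $\operatorname{tr}\hat{\mathbf S}_2$ equals $n^2\{v+O_P(1/T)\}$. So $L=\frac12\log v+O_P(1/T)$, and $\sqrt T L$ converges in distribution to $N(0,1/2)$. Without $\tau_T$, (6) would give $L=o_P(1/T)$.

(b) Let $T=n$, $r_2=1$ and $\mathbf D_2=g_1/2$, with independent symmetric random signs as factor entries. Let $\hat{\mathbf Q}_2$ be a unit vector at angle $\phi=1/\log n$ to $\mathbf Q_2$. Then $(\hat{\mathbf S}_1)_{jj}=d_{1,jj}g_2$ and $\hat{\mathbf S}_2=g_1g_2\cos^2\phi$, so
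$$L=-\tfrac12\log\{(1+\cos^2\phi)/2\}\sim\phi^2/4.$$
Without $\Delta_2$, (6) would give $L=o_P(n^{-1/4})$.

In (a), every strength is exactly identified. In (b), only those of the first mode are. We do not claim that $\Delta_{k'}$ is needed when exact identification is imposed on both modes.

## 5 Appendix

We begin with two lemmas. The first is the classical variance calculation for a linear process (cf. Brockwell and Davis, 1991, Section 7.3). The second replaces the covariance expansions.

**Lemma 1.** *Under (V2), $\tau_T\to0$, and each entry $f_t$ of $\mathbf f_t$ satisfies $T^{-1}\sum_tf_t^2=1+O_P(\tau_T)$.*

*Proof of Lemma 1.* By Cauchy–Schwarz, $\gamma_m^2\le\sum_{q\ge|m|}a_q^2\to0$, so $\tau_T\to0$. The series for $f_t$ converges in $L^4$, since finite sums satisfy $\mathbb E(\sum a_qz_q)^4\le(3+\mathbb Ez^4)(\sum a_q^2)^2$. Multiplying out gives $\mathbb Ef_t^2=1$ and
$$\operatorname{Cov}(f_t^2,f_{t+m}^2)=2\gamma_m^2+(\mathbb Ez^4-3)\sum_qa_q^2a_{q+|m|}^2.$$
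Summed over $m\in\mathbb Z$, the last sum equals $(\sum_qa_q^2)^2=1$. So the variance of $T^{-1}\sum_tf_t^2$ is at most $2\tau_T^2+|\mathbb Ez^4-3|/T$. This is $O(\tau_T^2)$ because $\gamma_0=1$, and Chebyshev's inequality applies. $\square$

**Lemma 2.** *Let $\mathbf Y=\mathbf H\mathbf A^\top+\mathbf N$, where $\mathbf A$ is as in (V1) and every column of $\mathbf H$ satisfies $\|\mathbf h_i\|^2=1+O_P(\tau_T)$. If $e_j:=(\|\mathbf A\|\delta+\|\mathbf N\|)/\sqrt{d_{jj}}$ is $o_P(1)$, then*
$$\|\mathbf Y\hat{\mathbf q}_j\|^2/d_{jj}=1+O_P(\tau_T+e_j).$$

*Proof of Lemma 2.* Since $\mathbf H\mathbf A^\top\mathbf q_j=\sqrt{d_{jj}}\,\mathbf h_j$,
$$\mathbf Y\hat{\mathbf q}_j=\sqrt{d_{jj}}\,\mathbf h_j+\mathbf H\mathbf A^\top(\hat{\mathbf q}_j-\mathbf q_j)+\mathbf N\hat{\mathbf q}_j.\tag{7}$$
Here $\|\mathbf H\|^2\le\sum_i\|\mathbf h_i\|^2=O_P(1)$ and $\|\hat{\mathbf q}_j\|\le1+\delta\le1+e_j$. The triangle inequality gives $\|\mathbf Y\hat{\mathbf q}_j\|/\sqrt{d_{jj}}=\|\mathbf h_j\|+O_P(e_j)$. Squaring proves the lemma. $\square$

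*Proof of Theorem 1.* Take $\mathbf H=\mathbf F/\sqrt T$ and $\mathbf N=\mathbf E/\sqrt T$ in Lemma 2, so that $\|\mathbf Y\hat{\mathbf q}_j\|^2=\hat d_{jj}$. Lemma 1 gives the condition on $\mathbf H$, and (V1) and (V3) give $e_j=O_P(\rho_j)$. Moreover,
$$\rho_j\le\rho_r\le\Delta^{1/2}\Big\{\frac{\delta}{\Delta}+\Big(\frac{d^{1+\alpha_1-2\alpha_r}}T\Big)^{1/2}\Big\}+d^{-\alpha_r/2}.$$
If $\alpha_1>\alpha_r$, then $\Delta\to0$ and the expression in braces is $O_P(1)$. If $\alpha_1=\alpha_r$, then $\Delta=1$ and that expression is $o_P(1)$. In either case $\rho_j=o_P(1)$, and Lemma 2 gives (2). Finally,
$$(\hat\alpha_j-\alpha_j)\log d=\log(\hat d_{jj}/d_{jj})+\log(d_{jj}/d^{\alpha_j}),\tag{8}$$
which is $o_P(1)+O(1)$. $\square$

*Proof of Theorem 2.* Assumption (V5′) gives $c_j=o(1)$ directly. Theorem 1 applies in both cases of the statement, and the last term of (8) is now zero. Hence $|\hat\alpha_j-\alpha_j|\log d=O_P(\tau_T+\rho_j)$. Since $\rho_j\le d^{\alpha_1-\alpha_j}\delta+c_j$, (V4) gives (3) and (V4′) gives (4). If $\sum_m\gamma_m^2<\infty$, then $\tau_T=O(T^{-1/2})$, while $c_j\ge d^{(1+\alpha_1)/2-\alpha_j}T^{-1/2}\ge T^{-1/2}$. $\square$

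*Proof of Theorem 3.* Put $w_{k,j}=d_{k,jj}/g_k$ and $\theta_k=\delta_k+\nu_k/\sqrt{g_1g_2}$. The weights $w_{k,j}$ sum to one over $j$. By (M1) and (M3), $\theta_k/\sqrt{w_{k,j}}=O_P(\rho_{k,j})$. Also $\eta_{k,j}^2$ is at most the sum of the two ratios in (M5), so $\eta_{k,j}=o(1)$. With (M4), this gives $\rho_{k,j}=o_P(1)$.

Stack each of $\mathbf X_t^\top$, $\mathbf A_2\mathbf F_t^\top$ and $\mathbf E_t^\top$ vertically over $t$, and divide by $\sqrt{Tg_2}$. The resulting matrices satisfy $\mathbf Y=\mathbf H\mathbf A_1^\top+\mathbf N$ and $\|\mathbf N\|=\nu_1/\sqrt{g_2}$. By Lemma 1,
$$\|\mathbf h_j\|^2=\sum_{i=1}^{r_2}w_{2,i}\,\frac1T\sum_t(\mathbf F_t)_{ji}^2=1+O_P(\tau_T).$$
As $\|\mathbf A_1\|^2\le g_1$, Lemma 2 applies with $e_j\le\theta_1/\sqrt{w_{1,j}}$. The same holds for the transposed model, so for $k=1,2$,
$$R_{k,j}:=\frac{(\hat{\mathbf S}_k)_{jj}}{g_{k'}d_{k,jj}}=1+O_P\Big(\tau_T+\frac{\theta_k}{\sqrt{w_{k,j}}}\Big).\tag{9}$$
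Averaging over $j$ gives
$$W_k:=\frac{\operatorname{tr}\hat{\mathbf S}_k}{g_1g_2}=\sum_jw_{k,j}R_{k,j}=1+O_P(\tau_T+\theta_k).\tag{10}$$
By (IC), the definition of $\hat d_{k,jj}$ now reads
$$\frac{\hat d_{k,jj}}{d_{k,jj}}=R_{k,j}\Big(\frac{W_1+W_2}2\Big)^{-1/2}=1+o_P(1).\tag{11}$$
Taking logarithms as in (8) proves (5).

For (6), take $k=1$ by symmetry. We sharpen the bound on $W_2$. With $\mathbf P=\mathbf Q_1\mathbf Q_1^\top$,
$$\mathbf X_t^\top\mathbf X_t=(\mathbf P\mathbf X_t)^\top(\mathbf P\mathbf X_t)+\mathbf E_t^\top(\mathbf I-\mathbf P)\mathbf E_t.$$
The last term contributes at most $r_2\|\hat{\mathbf Q}_2\|^2\nu_2^2/(g_1g_2)=O_P(\eta_{2,1}^2)$ to $W_2$. The series $\mathbf P\mathbf X_t$ follows the same model with noise $\mathbf P\mathbf E_t$. Its squared mode-2 noise level $\|T^{-1}\sum_t\mathbf E_t^\top\mathbf P\mathbf E_t\|$ is at most $\nu_2^2$, so (10) applies to it. Bounding the norm by the trace shows that this level is also at most $r_1\nu_1^2$. Therefore
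$$W_2=1+O_P(\tau_T+\delta_2+\eta_{1,1}+\eta_{2,1}^2).$$
Now $\delta_2=o_P(\Delta_2)$ and $\eta_{2,1}^2=\Delta_2\eta_{2,r_2}^2=o(\Delta_2)$. Since $\eta_{1,1}\le\rho_{1,j}$, (9)–(11) give
$$\log(\hat d_{1,jj}/d_{1,jj})=O_P(\tau_T+\rho_{1,j})+o_P(\Delta_2).$$
By (M4), $\rho_{1,j}=\eta_{1,j}+o_P(d_1^{\alpha_{1,r_1}-\alpha_{1,j}})$. Dividing by $\log d_1$ proves (6) with $\eta_{1,j}$ in place of $c_{1,j}$, and hence (6) itself. $\square$

*Remark (independent noise).* Suppose that $\alpha_1=\alpha_r$, that (V1)–(V5) and (V4′) hold, and that $\mathbf E$ is independent of $\mathbf F$. In the notation of the proof of Theorem 1, $\|\mathbf N\|/\sqrt{d_{jj}}=O_P(1)$. So (7) gives $\hat d_{jj}/d_{jj}=\|\mathbf h_j+\mathbf b\|^2+o_P(1)=O_P(1)$, where $\mathbf b=\mathbf N\mathbf q_j/\sqrt{d_{jj}}$.

For a lower bound, let $\mathbf u=\mathbf b/\|\mathbf b\|$, with $\mathbf u=\mathbf 0$ if $\mathbf b=\mathbf 0$. Independence gives
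$$\mathbb E(\mathbf u^\top\mathbf h_j)^2\le\|\operatorname{Cov}(\mathbf h_j)\|\le\frac1T\Big(\sum_{s,t}\gamma_{s-t}^2\Big)^{1/2}\le\tau_T.$$
Hence $\|\mathbf h_j+\mathbf b\|^2\ge\|\mathbf h_j\|^2-(\mathbf u^\top\mathbf h_j)^2=1+o_P(1)$. By (8), $|\hat\alpha_j-\alpha_j|=O_P(1/\log d)$ holds without (V5′).
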